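# Horizon Reduction as an Entropy Budget: The Exact Return That Trajectory Windows Can Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Many offline reinforcement learning (RL) methods see their data only through windows of $H$ consecutive transitions. Nidadala and Guthi (2026) show by example that such windows, combined with state aliasing, can conceal the optimal policy. We ask how much return a learner can still guarantee from a given window distribution when nothing is assumed about the hidden state.

We determine this guarantee to leading order in $H$, uniformly in the number of windows per episode. The result covers the windows of every finite ergodic Markov decision process (MDP), and of every finite aliased MDP with positive transitions. The lost information acts as an entropy budget: within each window, the dynamics can depart from the data by as much relative entropy as the learner has already spent departing from the behavior policy. An asymptotically optimal learner is KL-regularized and risk-averse, with a regularization temperature equal to the expected sum of its future risk temperatures.

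The formula gives a necessary and sufficient condition for horizon reduction to lose no reward per step. Over long episodes, the only reward rates that windows can guarantee are those of imitation and of worst-case planning on the support of the data.

## 1 Introduction

Sequence models, multi-step value targets and hierarchical methods all learn long-horizon behavior from short pieces of trajectories (Chen et al., 2021; Janner et al., 2021; Park et al., 2025). The usual justification for joining these pieces is that the observed state is Markov. Windows cannot verify this assumption, because they do not show dependence across more than $H$ steps.

Nidadala and Guthi (2026) make the danger concrete with three deterministic counterexamples, and they ask which tasks admit safe horizon reduction. Their examples do not say how much is lost on a given dataset, or what a learner should do about it. Existing positive results for segment-based methods assume that the true environment is Markov (Goli et al., 2025) or mixes at a prescribed rate (Hu and Wager, 2023).

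We fix the window distribution and consider every finite MDP and representation that reproduces it exactly. The question is then: *what is the largest expected return that one policy achieves in all of them?*

**Contributions.**

1. We give a formula for this guaranteed return and a policy that attains it asymptotically (Theorem 1).
2. We prove the matching impossibility result for all history-dependent policies, using environments that reproduce every overlapping window exactly.
3. We find the guaranteed reward rate over long episodes for every window length (Theorem 2).
4. We characterize when horizon reduction loses nothing, and we quantify how many windows can usefully be stitched (Section 5).

## 2 Preliminaries

### 2.1 Markov Decision Processes and Representations

Let $\mathcal S$ and $\mathcal A$ be finite sets of observations and actions. The reward $r(s,a,s')\in[0,1]$ is known; random rewards with finitely many values can be included in the observations. A history is $h_t=(s_0,a_0,\dots,s_t)$.

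A *policy* is a family of kernels $\pi(a\mid h_t)$. An *environment* $N$ consists of a law for $s_0$ and kernels $N(s'\mid h_t,a)$. Together they give a path law $\mathbb P^\pi_N$ over $T$ steps. Finite mixtures of policies are policies, and finite mixtures of environments are environments.

Every finite MDP observed through a representation $\phi$ defines an environment. Conversely, every environment arises in this way: take the history as the state and let $\phi$ return the last observation.

### 2.2 Offline Data and Horizon Reduction

Data are collected by a behavior policy $\mu(a\mid s)>0$. We describe the observed windows through a *nominal model*: a finite MDP with states $\mathcal Z$, kernel $M$, and a surjective representation $\phi:\mathcal Z\to\mathcal S$. We assume one of the following.

- **(M)** The map $\phi$ is the identity, and every deterministic stationary policy induces an irreducible chain.
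- **(A)** The map $\phi$ is arbitrary, and $M(z'\mid z,a)>0$ for all $z,a,z'$.

The nominal model starts in its stationary law $d$ under $\mu$. Let $P$ be the resulting environment, and let $W$ be the common law of its windows $(s_t,a_t,\dots,s_{t+H})$ under $\mu$.

Let $\mathcal N_H$ be the set of **all** environments whose window at every position has law $W$ under $\mu$. Assumptions (M) and (A) restrict only the data $W$. Members of $\mathcal N_H$ need not satisfy them.

Write
$$R_t=\sum_{u<t}r(s_u,a_u,s_{u+1}),\qquad X_t=\sum_{u<t}\log\frac{\pi(a_u\mid h_u)}{\mu(a_u\mid s_u)} .$$

**Definition 1 (Guaranteed return).** For $\beta\ge0$, set
$$J^\beta_N(\pi)=\mathbb E^\pi_N[R_T-\beta X_T],\qquad V_\beta(H,T)=\sup_\pi\ \inf_{N\in\mathcal N_H}J^\beta_N(\pi).$$

The main case is $\beta=0$, the ordinary return. Since $\mathbb E^\pi_NX_T=\mathrm{KL}(\mathbb P^\pi_N\|\mathbb P^\mu_N)$, positive $\beta$ gives the usual KL-penalized objective.

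Fix $p\in(0,1)$ no larger than any entry of $\mu$ or $d$ or any nonzero entry of $M$. Put $\Lambda=\log(1/p)$.

### 2.3 Soft Bellman Recursions

A *belief* $b$ is a distribution on $\mathcal Z$ supported on a single set $\phi^{-1}(s)$. Under (M), beliefs are just states. Let $P(s'\mid b,a)$ be the nominal predictive law, whose nonzero values are at least $p$. Let $b'$ be the Bayes update of $b$ after $(a,s')$, and let $P_b$ be the nominal environment started from $b$.

For a finitely valued random variable $U$, define
$$\operatorname{smax}^\alpha U=\alpha\log\mathbb E e^{U/\alpha},\qquad \operatorname{smin}^\lambda U=-\lambda\log\mathbb E e^{-U/\lambda}.$$
At temperature $0$ these are the maximum and minimum over the support. At temperature $\infty$ both are the mean. Starting from $u_0=0$, define
$$u_{m+1}(b)=(Fu_m)(b):=\operatorname{smax}^{\alpha}_{a\sim\mu(\cdot\mid s)}\ \operatorname{smin}^{\lambda}_{s'\sim P(\cdot\mid b,a)}\big[r(s,a,s')+u_m(b')\big].\tag{1}$$
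We call $\alpha$ the *regularization temperature* and $\lambda$ the *risk temperature*. Large $\alpha$ keeps the policy near $\mu$, and small $\lambda$ makes it pessimistic.

Write $Q\ll P_b$ if the environment $Q$ has the same initial law as $P_b$ and uses only transitions that $P_b$ allows. For such $Q$, let
$$Y_t=\sum_{u<t}\log\frac{Q(s_{u+1}\mid h_u,a_u)}{P_b(s_{u+1}\mid h_u,a_u)} .$$
Over $m$ steps, $\mathbb E^\pi_QY_m=\mathrm{KL}(\mathbb P^\pi_Q\|\mathbb P^\pi_{P_b})$. We use the same notation with $P$ in place of $P_b$. Every increment of $X$ or $Y$ is at most $\Lambda$.

**Lemma 1 (Game representation).** For finite $\alpha,\lambda\ge0$, the game in which $\pi$ maximizes and $Q\ll P_b$ minimizes $\mathbb E^\pi_Q[R_m-\alpha X_m+\lambda Y_m]$ has a saddle point with value $u_m(b)$. For $\lambda=\infty$, $u_m(b)=\max_\pi\mathbb E^\pi_{P_b}[R_m-\alpha X_m]$.

**Proof.** For a base law $\nu$, the Gibbs variational formulas are
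$$\operatorname{smax}^\alpha U=\max_{q\ll\nu}\{\mathbb E_qU-\alpha\mathrm{KL}(q\|\nu)\},\qquad \operatorname{smin}^\lambda U=\min_{q\ll\nu}\{\mathbb E_qU+\lambda\mathrm{KL}(q\|\nu)\}.$$
Apply them in (1) and use backward induction. ∎

We call the maximizer the *Gibbs policy*. It tilts $\mu$ by $e^{q(a)/\alpha}$, where $q(a)$ is the inner soft minimum in (1). It is greedy when $\alpha=0$.

**Lemma 2 (Long-run rate).** There are a constant $D$ and a continuous function $g:[0,\infty]^2\to[0,1]$ such that
$$|u_m(b)-m\,g(\alpha,\lambda)|\le D\quad\text{for all }m,b,\alpha,\lambda.$$
The function $g$ is nonincreasing in $\alpha$ and nondecreasing in $\lambda$.

**Proof.** We first bound $\operatorname{sp}u_m=\sup u_m-\inf u_m$ uniformly.

Under (M), let $s^*$ minimize $u_m$, and let $\tau(s)$ be the maximal expected time to hit $s^*$. It is finite, with $\tau(s^*)=0$ and $\tau(s)=1+\max_a\sum_{s'}M(s'\mid s,a)\tau(s')$ for $s\ne s^*$ (Bertsekas and Tsitsiklis, 1991). Since $r\ge0$, the sequence $u_j$ is nondecreasing. Also $u_{j+1}(s)\le1+\max_a\sum_{s'}M(s'\mid s,a)u_j(s')$. Induction on $j\le m$ gives $u_j\le u_m(s^*)+\tau$. So the largest such hitting time bounds the span.

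Under (A), continuity lets us assume $0<\alpha,\lambda<\infty$. For any law $\nu$ on $\mathcal Z$, put $U(\nu)=\operatorname{smin}^\lambda_{s\sim\nu\circ\phi^{-1}}u_m(\nu(\cdot\mid s))$. Lemma 1 and one more use of the Gibbs formula give
$$U(\nu)=\max_\pi\min_Q\big\{\mathbb E^\pi_Q[R_m-\alpha X_m]+\lambda\mathrm{KL}(\mathbb P^\pi_Q\|\mathbb P^\pi_{P_\nu})\big\},$$
where $P_\nu$ starts from $\nu$ and $Q$ ranges over all environments. The expression in braces is jointly convex in $(\mathbb P^\pi_Q,\nu)$, so $U$ is convex.

Given any belief $b^*$, every law of the next hidden state can be written as $pb^*+(1-p)\nu'$. Convexity therefore gives
$$\inf u_m\le u_{m+1}\le1+p\inf u_m+(1-p)\sup u_m .$$
Hence $\operatorname{sp}u_m\le1/p$.

In either case, call the span bound $D$. The operator $F$ is monotone and commutes with constants, so $\inf u_m$ is superadditive and $\sup u_m$ is subadditive. By Fekete's lemma they have a common growth rate $g$, and $\inf u_m\le mg\le\sup u_m$. Continuity and monotonicity pass from $u_m(b)/m$ to its uniform limit $g$. ∎

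Three corners of $g$ have familiar meanings:

- $g^\star=g(0,\infty)$ is the optimal reward rate of the nominal model.
- $g_\mu=g(\infty,\infty)$ is the rate of the behavior policy.
- $g_{\rm game}=g(0,0)$ is the best rate against an adversary that may choose any supported transition.

## 3 Horizon Reduction as an Entropy Budget

An environment in $\mathcal N_H$ can harm a policy by behaving badly on histories that are common under that policy and rare under $\mu$. The log-likelihood ratio $X$ measures this rarity. Roughly, the windows stay unchanged as long as the distortion $Y$ accumulated inside each window is smaller than the value of $X$ at its start. No sample contains two disjoint windows, so the same budget can be spent again in every later window.

A deviation from $\mu$ should therefore be charged once for each remaining window. Let $T=nH$, and call steps $kH,\dots,(k+1)H-1$ *block* $k$.

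**Definition 2 (Schedule).** A *schedule* of length $n$ is a finitely valued random sequence $(\alpha_k,\lambda_k)_{k=0}^{n-1}$ in $[\beta,\infty)\times[0,\infty)$ satisfying
$$\alpha_k=\mathbb E[\alpha_{k+1}+\lambda_{k+1}\mid\mathcal F_k]\qquad(0\le k<n-1),\tag{2}$$
where $\mathcal F_k$ is generated by the pairs with indices $0,\dots,k$. Define
$$B_n(\beta)=\sup_{\text{schedules}}\ \mathbb E\sum_{k=0}^{n-1}g(\alpha_k,\lambda_k).\tag{3}$$

By monotonicity of $g$, the last pair can be replaced by $(\beta,\alpha_{n-1}+\lambda_{n-1}-\beta)$ without loss. Then (2) says that $\alpha_k$ equals $\beta$ plus the expected sum of all future risk temperatures.

**Theorem 1 (The value of windows).** For all $\beta\ge0$ and $H,n\ge1$,
$$V_\beta(H,nH)\ge H\,B_n(\beta)-nD .$$
For each $\beta$, this guarantee is asymptotically exact:
$$\lim_{H\to\infty}\ \sup_{n\ge1}\left|\frac{V_\beta(H,nH)}{nH}-\frac{B_n(\beta)}n\right|=0 .$$

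**Theorem 2 (Long episodes).** Let $g^\circ=\max\{g_\mu,\,g(\beta,0)\}$. There is a constant $C$, independent of $H$ and $T$, such that for all $1\le H\le T$,
$$Tg^\circ-D\le V_\beta(H,T)\le Tg^\circ+C\sqrt{T(H+\log T)} .$$

For $\beta=0$, a single environment witnesses the upper bounds for all policies. Indeed, a path probability is the product of a policy weight and an environment weight. Each family of weights forms a polytope, and the window constraints are linear. Von Neumann's minimax theorem then gives $N\in\mathcal N_H$ whose optimal return is exactly $V_0(H,T)$.

## 4 Constructions

We first construct the policy. We then construct environments showing that it cannot be improved.

### 4.1 A Policy That Attains the Guarantee

**Policy construction.** Draw a schedule independently of the environment. At the start of block $k$, discard the past and set the belief to $d(\cdot\mid s_{kH})$. Then play the $H$-step Gibbs policy for $(\alpha_k,\lambda_k)$. All predictive laws used in this computation are conditional laws of $W$.

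**Proposition 1 (Guarantee).** In every $N\in\mathcal N_H$, this policy satisfies
$$J^\beta_N(\pi)\ge H\,\mathbb E\sum_kg(\alpha_k,\lambda_k)-nD .$$

**Proof.** Fix a realization of the schedule. Let $W_k$ be the law of block $k$ under the resulting policy. Let $\rho_k$ and $x_k\ge0$ be the expected increments of $R$ and $X$ over that block.

Let $Q_k$ be the conditional law, under $W_k$, of each next observation given the history within the block and the action. We have $W_k\ll W$ because $\mu>0$. The policy uses only the history within the block, so given its first observation the block is generated by the Gibbs policy and $Q_k$. Let $y_k$ be the expected value of $Y_H$ for $Q_k$. Lemmas 1 and 2 give
$$\rho_k-\alpha_kx_k+\lambda_ky_k\ge Hg(\alpha_k,\lambda_k)-D.\tag{4}$$

The chain rule gives $\mathrm{KL}(W_k\|W)\ge x_k+y_k$. The laws of $h_{(k+1)H}$ under the policy and under $\mu$, both in $N$, have divergence $\sum_{j\le k}x_j$. Their marginals on block $k$ are $W_k$ and $W$. Data processing therefore yields
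$$y_k\le\sum_{j<k}x_j .$$

Now average over schedules. Each $x_j$ is $\mathcal F_j$-measurable, and (2) gives $\mathbb E[\sum_{k>j}\lambda_k\mid\mathcal F_j]\le\alpha_j-\beta$. Hence
$$\mathbb E\sum_k\lambda_ky_k\le\mathbb E\sum_j(\alpha_j-\beta)x_j .$$
Summing (4) gives the claimed lower bound for $\mathbb E\sum_k(\rho_k-\beta x_k)$. By convexity of relative entropy, the mixed policy does at least as well. ∎

### 4.2 Hiding Altered Dynamics from Every Window

Fix a policy $\pi$, an environment $Q\ll P$, and $\delta\in(0,1]$. Call a history *faithful* if the kernels of $Q$ and $P$ agree at every step taken along it. Call it *admissible* if each of its prefixes $h_t$, including itself, is faithful or satisfies
$$t\ge H\quad\text{and}\quad Y_t-Y_{t-H}\le X_{t-H}-\log\frac1{p\delta}.\tag{5}$$

Define the measure
$$\nu_t(h_t)=(1-\delta)\,\mathbb P^\mu_Q(h_t)\,\mathbf 1\{h_t\text{ admissible}\}.$$
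Let $\bar\nu_t$ be its marginal on the last $\min(t,H)$ transitions. We also write $W$ for the nominal laws of shorter windows.

**MDP construction.** The environment $N$ draws $s_0$ as $P$ does. It has a hidden mode, which is initially *live* with probability $1-\delta$ and *compensating* otherwise.

In live mode it proposes $s_{t+1}$ from $Q$. It accepts the proposal if the resulting history is admissible. Otherwise it discards the proposal and switches permanently to compensating mode.

In compensating mode, including the step of the switch, it draws $s_{t+1}=s'$ with probability proportional to
$$W(w,s')-\bar\nu_{t+1}(w,s'),\qquad w=(s_u,a_u,\dots,s_t,a_t),\quad u=\max(t+1-H,0).\tag{6}$$
If all these weights vanish, the choice is arbitrary.

**Proposition 2 (Exact concealment).** The weights (6) are nonnegative, $N\in\mathcal N_H$, and
$$J^\beta_N(\pi)\le J^\beta_Q(\pi)+(1+\beta\Lambda)\,T\,\big[\delta+\mathbb P^\pi_Q(h_T\text{ is not admissible})\big].$$

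**Proof.** We first show $\bar\nu_t\le W$. Fix a final window $v$. Faithful histories ending in $v$ contribute at most $(1-\delta)W(v)$.

Now let $h_t$ be admissible but not faithful, ending in $v$, and put $u=t-H$. Every belief is entrywise at most $d/p$, so $\mathbb P^\mu_P(v\mid h_u)\le W(v)/p$. By (5),
$$\mathbb P^\mu_Q(h_t)=\mathbb P^\mu_Q(h_u)\,e^{Y_t-Y_u}\,\mathbb P^\mu_P(v\mid h_u)\le\delta\,\mathbb P^\mu_Q(h_u)e^{X_u}\,W(v)=\delta\,\mathbb P^\pi_Q(h_u)\,W(v).$$
Summing over $h_u$ gives at most $\delta W(v)$. Thus $\bar\nu_t\le W$.

Next we show, by induction on $t$, that the last $\min(t,H)$ transitions have law $W$ under $\mu$. By construction, $\nu_t(h_t)$ is the probability of seeing $h_t$ and being live. The induction hypothesis gives the context $w$ in (6) probability $W(w)$. So the probability of seeing $w$ and drawing the next observation in compensating mode is
$$W(w)-\sum_{s'}\bar\nu_{t+1}(w,s').$$
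This is the normalizing constant in (6). The live and compensating contributions to $(w,s')$ therefore sum to $W(w,s')$, which completes the induction.

Finally, $\mathbb P^\pi_N(h_T)\ge(1-\delta)\mathbb P^\pi_Q(h_T)$ for admissible $h_T$. The bracket in the statement therefore bounds the total variation distance between the two laws. The objective is the expectation of
$$R_T-\beta\sum_{t<T}\mathrm{KL}\big(\pi(\cdot\mid h_t)\,\|\,\mu(\cdot\mid s_t)\big),$$
which lies in $[-\beta\Lambda T,T]$. ∎

### 4.3 Spending the Budget Optimally

Fix $n$ and $\beta$. For $j\ge1$ and $\gamma\ge\beta$, let $\Psi_j(\gamma)$ be the supremum in (3) over schedules of length $j$ with $\mathbb E[\alpha_0+\lambda_0]=\gamma$. Set $\Psi_0=0$.

A mixture of schedules is a schedule, so $\Psi_j$ is concave. Prepending a pair to a schedule gives
$$\Psi_{j+1}(\alpha+\lambda)\ge g(\alpha,\lambda)+\Psi_j(\alpha).\tag{7}$$
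Conditioning on the first pair shows that $\Psi_{j+1}$ is the least concave function satisfying (7). Thus $B_n$ is given by a one-dimensional recursion.

For $\kappa\ge0$, put
$$\Phi_j(\kappa)=\sup_{\gamma\ge\beta}\{\Psi_j(\gamma)-\gamma\kappa\},\qquad\omega(\kappa)=\sum_{j=1}^n\big[\Phi_j(0)-\Phi_j(\kappa)\big].$$
Then $\Phi_0(\kappa)=-\beta\kappa$ and $\Phi_n(0)=B_n(\beta)$. Each $\Phi_j$ is finite, convex, nonincreasing and lower semicontinuous. Hence $\omega$ is concave and nondecreasing, and $\omega(\kappa)\to0$ as $\kappa\downarrow0$.

**Lemma 3 (One interval).** Fix a belief $b$, a policy over $m$ steps, $j<n$ and $\kappa\ge0$. There is $Q\ll P_b$ such that $(\rho,x,y)=\frac1m\mathbb E^\pi_Q(R_m,X_m,Y_m)$ satisfies
$$y\le\kappa,\qquad\rho+\Phi_j(\kappa+x)\le\Phi_{j+1}(\kappa)+D/m .$$
If $\kappa=0$, one may take $Q=P_b$.

**Proof.** The path laws $\mathbb P^\pi_Q$ with $Q\ll P_b$ form a compact convex set. On this set $\rho$ and $x$ are linear, and $y$ is convex and continuous. For $\alpha\ge\beta$ and $\lambda\ge0$, let
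$$f=\rho+\Psi_j(\alpha)-\alpha(\kappa+x)+\lambda(y-\kappa).$$
This is concave in $(\alpha,\lambda)$.

Fan's (1953) minimax theorem allows $\min$ and $\sup$ to be exchanged when a function is convex and continuous on a compact convex set in the minimized variable, and concave on a convex set in the other. Together with Lemmas 1 and 2 and (7), it gives
$$\min_Q\sup_{\alpha,\lambda}f\le\sup_{\alpha,\lambda}\{g(\alpha,\lambda)+\Psi_j(\alpha)-(\alpha+\lambda)\kappa\}+\frac Dm\le\Phi_{j+1}(\kappa)+\frac Dm .$$
At a minimizer, finiteness of the supremum forces $y\le\kappa$. The supremum then equals $\rho+\Phi_j(\kappa+x)$. If $\kappa=0$, then $y=0$, so the path law is that of $P_b$. ∎

**MDP construction.** Fix a policy $\pi$, an integer $1\le m\le H$, and numbers $\theta\in(0,1)$ and $\eta>0$. Cut the first block into $L$ intervals with lengths in $[m,2m)$, and repeat these cuts in every block. Call the intervals *cells*, and number them $i=1,\dots,nL$. Cell $i$ has length $m_i$, ends at time $t_i$, and lies in block $k(i)$.

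Each cell receives a *plan*, which is an environment for that cell. The plan and its expected increments per step $(\rho_i,x_i,y_i)$ are determined by the history at the start of the cell. Omitting terms with nonpositive indices, define
$$\kappa_i=x_{i-L}+x_{i-2L}+\cdots,\qquad A_i=\sum_{j\le i-L}m_jx_j=\sum_{j=i-L+1}^{i}m_j\kappa_j .\tag{8}$$
Thus a cell's budget $\kappa_i$ comes from the cells in the same position in earlier blocks.

Call cell $i$ *active* if $A_i\ge\eta H$. Since $A_i$ is nondecreasing, all cells after an active cell are active. No cell in block $0$ is active. We define an environment $Q\ll P$ as follows.

- In an inactive cell, the plan is $P$, and $Q$ follows it.
- In an active cell, the plan comes from Lemma 3. We apply that lemma to the current nominal belief, the continuation of $\pi$, length $m_i$, index $j=n-k(i)-1$ and budget $\kappa_i$. In this cell $Q$ is the mixture that follows the plan with probability $\theta^{k(i)}$ and follows $P$ otherwise.

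Let $N$ be obtained from $Q$ by Proposition 2 with $\delta=1/H$.

**Proposition 3 (Matching upper bound).** As $H\to\infty$ with $n,m,\theta,\eta$ fixed, uniformly in $\pi$,
$$J^\beta_N(\pi)\le HB_n(\beta)+T\big[D/m+\omega(\eta)+(1-\theta^n)(1+\beta\Lambda)+o(1)\big].$$

**Proof.** Let $(\bar\rho_i,\bar x_i,\bar y_i)$ be the expected increments per step of $(R,X,Y)$ in cell $i$ under $(\pi,Q)$, conditional on the history at its start. Linearity and convexity of relative entropy give, for every cell,
$$\bar x_i\ge\theta^{k(i)}x_i,\qquad\bar y_i\le\theta^{k(i)}\kappa_i,\qquad\bar\rho_i-\beta\bar x_i\le\rho_i-\beta x_i+(1-\theta^n)(1+\beta\Lambda).\tag{9}$$

*Step 1: the return under $Q$.* With $j=n-k(i)-1$, every cell satisfies
$$\rho_i+\Phi_j(\kappa_i+x_i)\le\Phi_{j+1}(\kappa_i)+D/m+\omega(\kappa_i)\mathbf 1\{i\text{ inactive}\}.$$
For active cells this is Lemma 3. For inactive cells, apply Lemma 3 with budget $0$ and use $\Phi_j(\kappa_i+x_i)\le\Phi_j(x_i)$.

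Since $\kappa_{i+L}=\kappa_i+x_i$, these inequalities telescope along each residue class modulo $L$. Weighting by cell length gives, on every path,
$$\sum_im_i(\rho_i-\beta x_i)\le HB_n(\beta)+\frac{TD}m+\sum_{i\text{ inactive}}m_i\,\omega(\kappa_i).$$
Apply (8) at the last inactive cell of each block that has one. This shows that $\sum_{i\text{ inactive}}m_i\kappa_i\le\eta T$. By Jensen's inequality, the last sum in the display is at most $T\omega(\eta)$. Taking expectations and using (9) proves the claimed bound for $J^\beta_Q(\pi)$.

*Step 2: concentration.* Each one-step increment of $X$ or $Y$ has conditional second moment at most $\Lambda^2+1$, because $z\log^2z\le1$ on $(0,1]$. The sequences
$$X_{t_i}-\sum_{j\le i}m_j\bar x_j,\qquad Y_{t_i}-\sum_{j\le i}m_j\bar y_j$$
are therefore martingales with variance at most $4mT(\Lambda^2+1)$. By Doob's maximal inequality, both stay within $H^{2/3}$ of zero except with probability $O(H^{-1/3})$. We work on this event.

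*Step 3: admissibility.* If $h_t$ is not faithful, then $t_{i-1}<t\le t_i$ for some active cell $i$. In particular $t>H$. Put
$$\tilde A=\sum_{j\le i-L}m_j\theta^{k(j)}x_j\ge\theta^n\eta H .$$
Every term of $\kappa_j$ comes from a block earlier than $k(j)$. So (8) and (9) give
$$\sum_{j=i-L+1}^im_j\bar y_j\le\theta\tilde A,\qquad\sum_{j\le i-L}m_j\bar x_j\ge\tilde A .$$
Increments of $X$ and $Y$ are at most $\Lambda$, the time $t-H$ precedes $t_{i-L}$ by less than $2m$, and $\bar y_i\ge0$. Hence
$$\begin{aligned}Y_t-Y_{t-H}-X_{t-H}&\le Y_{t_{i-1}}-Y_{t_{i-L}}-X_{t_{i-L}}+6m\Lambda\\&\le-(1-\theta)\theta^n\eta H+3H^{2/3}+6m\Lambda .\end{aligned}$$
For large $H$ this is below $-\log(H/p)$, so (5) holds. Thus $h_T$ is admissible with probability $1-O(H^{-1/3})$. Proposition 2 now transfers the bound from $Q$ to $N$. ∎

### 4.4 Long Episodes

When $T$ is much larger than $H$, the environment can wait until its budget covers an entire window of worst-case transitions.

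**MDP construction.** Given $\pi$, put $\Gamma=\Lambda(H+1)+2\log T$. Let $\sigma$ be the first time at which $X_t\ge\Gamma$, with $\sigma=T$ if there is none. The environment $Q$ follows $P$ until time $\sigma+H$. It then follows the minimizing strategy of Lemma 1 for temperatures $(\beta,0)$, the current belief and the remaining horizon.

**Proof of Theorem 2.** In every $N\in\mathcal N_H$, the policy $\mu$ earns $Tg_\mu$. Under either (M) or (A), every such $N$ uses only transitions allowed by $P$ on reachable histories. So the $T$-step Gibbs policy for $(\beta,0)$ earns at least $Tg(\beta,0)-D$. This proves the lower bound.

For the upper bound, note that $e^{-X_t}$ is a nonnegative supermartingale under $(\pi,Q)$. Except with probability $1/T$, we therefore have $X_t\ge X_\sigma-\log T$ for all $t\ge\sigma$. Since $Y_t-Y_{t-H}\le\Lambda H$, the path is then admissible with $\delta=1/T$. By Proposition 2, it suffices to bound $J^\beta_Q(\pi)$.

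Let $v$ solve the Poisson equation of the nominal behavior chain:
$$g_\mu+v(z)=\sum_a\mu(a\mid\phi(z))\,q(z,a),\qquad q(z,a)=\mathbb E[r+v(z')\mid z,a].\tag{10}$$
Optional stopping, Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E[R_\sigma-\sigma g_\mu]\le\operatorname{sp}v+\operatorname{sp}q\cdot\mathbb E\sum_{t<\sigma}\|\pi(\cdot\mid h_t)-\mu(\cdot\mid s_t)\|_{\rm TV}\le\operatorname{sp}v+\operatorname{sp}q\,\sqrt{T\,\mathbb EX_\sigma/2}.$$
Here $0\le\mathbb EX_\sigma\le\Gamma+\Lambda$.

The next $H$ steps contribute at most $H\le\sqrt{TH}$ to the objective. The remaining steps contribute at most $\mathbb E(T-\sigma-H)_+\,g(\beta,0)+D$. Adding the three parts proves the upper bound. ∎

**Proof of Theorem 1.** Proposition 1 gives the lower bound. In Proposition 3, let $H\to\infty$, and then let $m\to\infty$, $\eta\to0$ and $\theta\to1$. This gives convergence for each fixed $n$.

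The constant schedules $(\beta,0)$ and schedules whose temperatures all tend to infinity show that $B_n(\beta)\ge ng^\circ$. Theorem 2 then gives
$$\frac{V_\beta(H,nH)}{nH}-\frac{B_n(\beta)}n\le C\sqrt{\frac1n+\frac{\log(nH)}{nH}} .$$
The right side is small for all large $n$, uniformly in $H$. So the convergence is uniform in $n$. ∎

## 5 Conditions for Safe Horizon Reduction

### 5.1 When Nothing Is Lost

Take $\beta=0$. Windows lose no reward per step in the limit exactly when $B_n(0)=ng^\star$.

**Proposition 4 (Lossless horizon reduction).** For every $n\ge2$, we have $B_n(0)=ng^\star$ if and only if $g^\star=\max\{g_\mu,g_{\rm game}\}$.

**Proof.** Sufficiency follows from $ng^\circ\le B_n(0)\le ng^\star$.

For necessity, suppose that $g_\mu<g^\star$ and $g_{\rm game}<g^\star$. By Lemma 1, $g(\cdot,\infty)$ is convex. It is also nonincreasing, from $g^\star$ to $g_\mu$. Hence $g(\alpha,\lambda)\le g(\varepsilon,\infty)<g^\star$ whenever $\alpha\ge\varepsilon>0$.

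Along schedules with value tending to $ng^\star$, we would therefore have $\alpha_0\to0$ in probability. By (2) and the conditional Markov inequality, $\alpha_1+\lambda_1\to0$ in probability as well. But then $\mathbb Eg(\alpha_1,\lambda_1)\to g_{\rm game}<g^\star$, a contradiction. ∎

Thus even windows covering half the episode lose a constant amount per step, unless imitation or worst-case planning is already optimal.

### 5.2 How Many Windows Can Be Stitched

Assume (M). With $v$ and $q$ as in (10), and expectations under the stationary behavior law, define
$$\sigma_A^2=\mathbb E\operatorname{Var}\big(q(s,a)\mid s\big),\qquad\sigma_V^2=\mathbb E\operatorname{Var}\big(r+v(s')\mid s,a\big).$$
These are the variances of the parts of the return that Pan and Schölkopf (2024) call skill and luck.

**Proposition 5 (Limits of stitching).** Assume (M) and $\sigma_V>0$.

1. There is a constant $C$ such that $0\le B_n(0)-n\max\{g_\mu,g_{\rm game}\}\le C$ for all $n$.
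2. For fixed $n$, as $\beta\to\infty$,
$$B_n(\beta)=ng_\mu+\frac{c_n+o(1)}{2\beta},\qquad c_0=0,\quad c_{k+1}=\sigma_A^2+\big(\sqrt{c_k}-\sigma_V\big)_+^2 .$$

**Proof.** We first expand $g$. Let $w_A$ and $w_V$ solve the Poisson equations of the behavior chain with respective rewards
$$\operatorname{Var}(q\mid s)\quad\text{and}\quad\mathbb E\big[\operatorname{Var}(r+v(s')\mid s,a)\mid s\big].$$
Put $\tilde v=v+w_A/(2\alpha)-w_V/(2\lambda)$. For $\alpha,\lambda\ge1$, second-order expansion of the two soft operators shows that $F\tilde v-\tilde v$ equals the right side of (11) below, uniformly over states. Iterating $F$ gives
$$g(\alpha,\lambda)=g_\mu+\frac{\sigma_A^2}{2\alpha}-\frac{\sigma_V^2}{2\lambda}+O(\alpha^{-2}+\lambda^{-2}).\tag{11}$$
Fix $0<\varepsilon<\sigma_V^2$. By (11) and monotonicity in $\lambda$, there is $\bar\lambda$ such that
$$g(\alpha,\lambda)-g_\mu\le\frac{\sigma_A^2+\varepsilon}{2\alpha}-\frac{\sigma_V^2-\varepsilon}{2\max(\lambda,\bar\lambda)}\qquad(\alpha\ge\bar\lambda,\ \lambda\ge0).\tag{12}$$
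Also, for convex $f$ and $k\ge1$, condition (2) and Jensen's inequality give
$$\mathbb Ef(\alpha_k+\lambda_k)\ge\mathbb Ef(\alpha_{k-1}).\tag{13}$$

*Part 1.* The lower bound was shown in Section 4.4. For the upper bound, let $f(\alpha)=C/(1+\alpha)$. We claim that for large $C$,
$$g(\alpha,\lambda)-g^\circ\le f(\alpha)-f(\alpha+\lambda)=\frac{C\lambda}{(1+\alpha)(1+\alpha+\lambda)} .$$
By (12), there are constants $\bar\alpha\ge1$ and $c>0$ with the following property. For $\alpha\ge\bar\alpha$, the left side is at most a constant times $1/\alpha$, and it is positive only if $\lambda\ge c\alpha$. This proves the claim in that range.

For $\alpha\le\bar\alpha$, the inequality $\operatorname{smin}^\lambda\le\min+\Lambda\lambda$ bounds the left side by $\min(1,\Lambda\lambda)$. This proves the claim in the remaining range. Summing it along a schedule and using (13) gives the bound $C$.

*Part 2.* For $c\ge0$ and $\sigma>0$, elementary calculus gives
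$$\sup_{u>0}\Big\{\frac c{1+u}-\frac{\sigma^2}u\Big\}=(\sqrt c-\sigma)_+^2 .\tag{14}$$
Define $c_k^\varepsilon$ by the stated recursion with variances $\sigma_A^2+\varepsilon$ and $\sigma_V^2-\varepsilon$. Put $f_k(\alpha)=c_k^\varepsilon/(2\alpha)$. For large $\beta$, all $\alpha\ge\beta$ and $k<n$, we have
$$g(\alpha,\lambda)-g_\mu+f_k(\alpha+\lambda)\le f_{k+1}(\alpha).$$
For $\lambda\ge\bar\lambda$ this follows from (12) and (14) with $u=\lambda/\alpha$. For $\lambda<\bar\lambda$ the left side is negative by (12).

Summing and using (13) gives $B_n(\beta)-ng_\mu\le c_n^\varepsilon/(2\beta)$. Since $c_n^\varepsilon\to c_n$ as $\varepsilon\to0$, the upper bound follows.

For the lower bound, fix numbers $u_k>0$ that nearly attain (14) for $c=c_k$ and $\sigma=\sigma_V$. Take the deterministic schedule
$$\alpha_{n-1}=\beta,\qquad\lambda_k=u_k\alpha_k,\qquad\alpha_{k-1}=(1+u_k)\alpha_k .$$
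Applying (11) to each term gives a coefficient arbitrarily close to $c_n$. ∎

By (11), a learner who knew that the nominal model was correct would obtain $n\sigma_A^2$ in place of $c_n$. For $\sigma_A>0$, the ratio $c_n/\sigma_A^2$ therefore counts how many windows' worth of improvement can be guaranteed under strong regularization. The sequence $c_n$ is nondecreasing and converges to the least fixed point of its recursion, so
$$\lim_{n\to\infty}\frac{c_n}{\sigma_A^2}=\begin{cases}1,&\sigma_A\le\sigma_V,\\[4pt]\dfrac14\Big(\dfrac{\sigma_A}{\sigma_V}+\dfrac{\sigma_V}{\sigma_A}\Big)^2,&\sigma_A>\sigma_V.\end{cases}$$

**Example.** Suppose the windows look like a two-armed bandit with success probabilities $q\in(1/2,1)$ and $1-q$, logged uniformly. Then $g^\star=q$, $g_\mu=1/2$ and $g_{\rm game}=0$. Over long episodes no rate above $1/2$ can be guaranteed.

Here $\sigma_A=q-1/2$ and $\sigma_V^2=q(1-q)$. The limit above equals $1$ for $q\le(2+\sqrt2)/4\approx0.854$. At $q=0.99$ it is about $6.6$.

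## 6 Implications for Offline RL Design

### 6.1 Regularization and Pessimism Should Be Coupled

Nidadala and Guthi (2026) observe that conservative methods cannot restore information removed by horizon reduction. Theorem 1 shows that such methods nevertheless give the best guarantee that remains, provided their temperatures are tuned according to (2). Early deviations enlarge the budget of many later windows, so regularization should be strongest, on average, at the start of the episode.

### 6.2 Overlapping Windows Add No Leading-Order Guarantee

Proposition 1 uses only the $n$ disjoint windows, whereas the environments of Section 4.3 match all $T-H+1$ windows. Overlap may help estimation, but it does not change the limit in Theorem 1. Nor does passing a Markov test on the windows remove the loss: under (M), every environment in $\mathcal N_H$ has exactly Markov windows.

### 6.3 Scope of the Results

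We assume exact window laws and a stationary behavior process with full action support. Theorem 1 treats episodes whose length is a multiple of $H$, and it gives no convergence rate for the upper bound. The adverse environments may have exponentially many hidden states. Prior knowledge of a small hidden state space or of fast mixing can support stronger guarantees.

## 7 Related Work

**Learning from Segments.** The information-loss viewpoint and the aliasing failure mode come from Nidadala and Guthi (2026). Goli et al. (2025) bound the error of stitching generated segments in an MDP. Hu and Wager (2023) obtain minimax rates for off-policy evaluation by weighting partial histories, assuming that the hidden process mixes. Brandfonbrener et al. (2022) analyze how stochastic dynamics limit return-conditioned methods. Our upper bounds apply to every learner, and our guarantee uses no property of the true environment beyond its windows.

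**Robust Control and Partial Identification.** Relative-entropy uncertainty sets are classical in robust MDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005). Li et al. (2025) use a large-deviations uncertainty set to account for sampling error, and Huang et al. (2024) study robustness for non-Markovian processes. Kallus and Zhou (2020) bound policy values under hidden confounding. Lee et al. (2026) find sharp intervals for a single decision when contexts are coarsened. In our setting there is neither sampling error nor confounding, and the entropy radius is derived from the learner's own past actions.

**Sources of the Techniques.** The two-temperature operator (1) combines KL-regularized control with risk-sensitive control (Howard and Matheson, 1972). Operators of this form appear in Grau-Moya et al. (2018). The span bound under (A) adapts convexity arguments from average-reward partially observed control (Platzman, 1980). The compensating mode is a sequential form of gluing consistent marginals (Vorob'ev, 1962).

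Lemma 3 is in the spirit of Blackwell's (1956) approachability theorem. Martingale splitting and concave envelopes go back to Aumann and Maschler (1995). Entropy also acts as a resource in the repeated games of Gossner and Vieille (2002).

**Positioning of This Work.** To our knowledge, the guaranteed return of a window distribution had not been characterized. The new ingredients are the reusable entropy budget, its realization by environments with exactly the prescribed windows, and the formula (3).

## 8 Conclusion

For a broad class of offline datasets, we have determined the return that trajectory windows can guarantee without assumptions on the hidden state. Each deviation from the behavior policy permits a comparable deviation of the dynamics in every later window. A regularized, risk-averse learner that accounts for this repeated cost is asymptotically optimal. Finite-sample guarantees and the effect of bounding the number of hidden states remain open.
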